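# A Language-Invariant Ordinal Solution to Bilateral Bargaining over Several Continuous Issues

Claude

*Autonomous unpublished manuscript*

## Abstract

Logic-based bargaining seeks to avoid Shapley's impossibility result by using the logical relations among the players' demands. The solution of Zhang and Zhang counts levels of priority, so its outcome on a continuous problem changes with the discretization. This paper studies when logical relations alone are sufficient. We consider $m$ bounded continuous issues, and continuous preferences that are never constant along an interval of a single issue. No monotonicity, convexity or separability is assumed. We prove that a utility function can be assigned to every such preference, continuously and independently of how the issues and the utility are measured, if and only if $m\ge 2$. Hence for $m\ge2$ there is a set-valued two-person solution that has this invariance and is strictly individually rational, Pareto optimal, symmetric, contraction independent and upper hemicontinuous. Its agreements are fixed points of mutual belief revision. We also show that, for $m\ge 2$, the levels of a finite demand hierarchy can be numbered so that the numbers converge to this utility under arbitrary refinement. Finally, for graded demands constrained by strict trade-offs, an invariant solution that abandons no demand exists if and only if every connected group of minimal conflicts contains one among three or more demands.

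## 1. Introduction

A bargaining solution is *ordinal* if it depends on how the players rank outcomes and not on the numbers used to represent the rankings. Shapley (1969) proved that in the model of Nash (1950) no ordinal solution gives each of two players more than disagreement. Ordinal solutions exist for three players (Shubik, 1982) and for any larger number (Safra & Samet, 2004). For two players, something has to be added to the set of utility pairs.

Zhang and Zhang (2008) proposed that the addition should be logic. Each player lists propositional demands in order of entrenchment, and the core of the agreement keeps as many levels of both lists as consistency allows. The proposal is attractive because it appears to need no lottery, metric or measure. The following example shows that a numerical scale can nevertheless enter through the choice of language.

**Example 1** *Players A and B divide a cake. Fix $0<a_1<\dots<a_N=1$ and let $p_s$ state that A receives at least $a_s$. Both accept the constraints $p_{s+1}\to p_s$. Player A defends $p_1,p_2,\dots$ in this order, and player B defends $\neg p_N,\neg p_{N-1},\dots$ in this order.*

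Counting levels stops near $s=N/2$. If $a_s=s/N$, player A receives about one half. If $a_s=(s/N)^2$, she receives about one quarter. The preferences over divisions are the same in both cases, and so is the propositional game. Zhang and Zhang interpret the spacing of levels as an attitude towards risk. However it is interpreted, it is information that neither the ranking of outcomes nor the logic contains. We therefore ask whether logical relations can determine a non-trivial outcome that is independent of such choices.

With one cake they cannot. With two cakes a new kind of relation appears. The statements "A receives at most $a$ of the first cake", "A receives at most $b$ of the second" and "A is at least as well off as with the shares $(c,0)$" can be jointly inconsistent although any two are consistent. We show that such three-way conflicts fix a numerical scale.

Our main theorem concerns continuous preferences over at least two bounded continuous issues that are nowhere flat along a single issue. It assigns to each of them a utility function that is unaffected by monotone changes of measurement and depends continuously on the preference. Distinguished scales are classical for additive preferences (Debreu, 1960), and Sprumont (2000) constructed them for the monotone trade-offs of three-person Pareto surfaces. We assume neither additivity nor monotonicity. Continuity is the main difficulty, and it is also what allows the scale to be recovered from finite propositional descriptions.

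The paper proceeds as follows. Section 2 sets up the model and states the main theorem, and Section 3 proves it. Section 4 derives the bargaining solution and its properties. Section 5 returns to finite languages and replaces the counting of levels by a numbering that is stable under refinement. Section 6 considers players who report no trade-offs among their own demands, and determines which patterns of conflict permit an invariant compromise. Sections 7 and 8 discuss related work and conclude.

## 2. Representation of Bargaining Problems

We work with the models of demands rather than their syntax, so that all discretizations of a problem can be compared in one space.

### 2.1 Preliminaries

Let $I=[0,1]$. There are $m$ issues, and an *outcome* is a point of $\Omega=I^m$. The atomic statements have the form $x_j\ge a$ or $x_j\le a$. Distances between points and between functions are taken in the supremum norm $\|\cdot\|$.

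Let $H$ be the group of increasing homeomorphisms of $I$. A *rescaling* of $\Omega$ applies an element of $H$ to each coordinate. A *translation* is a rescaling composed with a symmetry of the cube, that is, a permutation of the coordinates together with reflections $x_j\mapsto 1-x_j$. A translation renames the atomic statements and preserves all logical relations among them.

A *hierarchy* is a continuous function $u$ from $\Omega$ onto $I$. Its demand of level $t$ is satisfied by the outcomes with $u(x)\ge t$, and weaker demands are more entrenched. Two hierarchies induce the same total preorder on $\Omega$ exactly when they have the form $u$ and $k\circ u$ with $k\in H$.

**Definition 1** *A continuous function on $\Omega$ is responsive if it is not constant on any segment of positive length parallel to a coordinate axis. The space of responsive hierarchies is denoted by $\mathcal U$.*

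The condition covers strictly monotone and strictly quasi-concave preferences, and it allows any number of local optima. It is also generic. Being non-constant on all axis-parallel segments of length $1/n$ is an open condition, and a piecewise multilinear function becomes responsive when a small strictly concave term is added. The responsive functions therefore form a dense $G_\delta$ set of continuous functions.

### 2.2 Bargaining Games

**Definition 2** *A bargaining game is a tuple $G=(K,u_1,u_2,d_1,d_2)$, where $K\subseteq\Omega$ is closed, $u_i\in\mathcal U$, $d_i\in\Omega$, and some $x\in K$ satisfies $u_i(x)>u_i(d_i)$ for $i=1,2$. A solution assigns to each game a non-empty closed subset of $K$.*

The set $K$ consists of the models of the common constraints. Player $i$ regards $d_i$ as equivalent to disagreement. A solution $F$ is *strictly individually rational* if $u_i(x)>u_i(d_i)$ for all $x\in F(G)$ and both $i$. It is *invariant* if, for all $k_1,k_2\in H$ and every translation $h$,

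$$F\big(h(K),\,k_1\circ u_1\circ h^{-1},\,k_2\circ u_2\circ h^{-1},\,h(d_1),\,h(d_2)\big)=h(F(G)).$$

The maps $k_i$ express ordinality, and $h$ expresses independence of the language. Shapley's argument takes the following form.

**Observation 1** *Let $K=\Omega$, $u_1(x)=x_1\cdots x_m$, $u_2=1-u_1$, $d_1=(0,\dots,0)$ and $d_2=(1,\dots,1)$. No invariant solution on a domain containing this problem is strictly individually rational.*

**Proof:** Let $h$ square every coordinate, let $k_1(t)=t^2$ and let $k_2(t)=1-(1-t)^2$. These maps carry the problem to itself, so $h$ preserves the selected set. If that set contains a point $x$ with $u_1(x)<1$, then $u_1$ tends to $0$ along the iterates of $h$ at $x$. The set is closed, so it contains a point with $u_1=0$. Otherwise $u_2=0$ throughout the set. ¶

For $m=1$ this is the cake of Example 1. For $m\ge2$ responsiveness fails only on the faces $x_j=0$. Thus neither the second issue nor responsiveness can simply be dropped from our results.

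### 2.3 Intrinsic Utility

**Definition 3** *An intrinsic utility is a map $u\mapsto U_u$ from $\mathcal U$ to $\mathcal U$ such that:*

**(U1)** *$U_u$ induces the same preorder as $u$.*

**(U2)** *$U_{k\circ u\circ h^{-1}}=U_u\circ h^{-1}$ for every $k\in H$ and every translation $h$.*

**(U3)** *If $u_n\to u$ in $\mathcal U$, then $U_{u_n}\to U_u$ uniformly.*

We call a hierarchy *additive* if it is a sum of $m$ continuous strictly monotone functions, one of each issue.

**Theorem 1** *An intrinsic utility on the responsive hierarchies exists if and only if $m\ge2$. For $m\ge2$ it can be chosen so that $U_u=u$ for every additive hierarchy $u$.*

## 3. Construction of Intrinsic Utility

We assume $m\ge2$ in Sections 3.1–3.3. We first construct invariant scales for all responsive hierarchies. We then give an explicit construction for monotone ones, and finally combine the two.

Let $\Gamma=H^{m+1}$. For $g=(g_0,\dots,g_m)$ write $\hat g(x)=(g_1(x_1),\dots,g_m(x_m))$. Composition and inversion in $\Gamma$ are continuous, and $\Gamma$ acts continuously on $\mathcal U$ by

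$$g\cdot u=g_0\circ u\circ\hat g^{-1}.$$

Let $M$ be the set of continuous non-decreasing maps of $I$ onto $I$. The *jump* of a non-decreasing $f:I\to I$ at $a$ is $f(a+)-f(a-)$, where $f(0-)=0$ and $f(1+)=1$. We use the following fact repeatedly.

**(J)** *If non-decreasing maps $f_n:I\to I$ converge pointwise to $f$ and $a_n\to a$, then every limit point of $f_n(a_n)$ lies in $[f(a-),f(a+)]$.*

This follows by comparing $f_n(a_n)$ with $f_n(a')$ for fixed points $a'$ on either side of $a$. In particular, the convergence is uniform if $f$ has no jumps.

We also use three classical results.

1. Every sequence of non-decreasing maps $I\to I$ has a pointwise convergent subsequence (Helly's selection theorem).
2. If a space has a countable base and every neighbourhood of a point contains a closed neighbourhood of that point, then any two disjoint closed sets are separated by a continuous function into $I$ (Tychonoff's and Urysohn's lemmas; Kelley, 1955, Chapter 4).
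3. A continuous map from a closed subset of a metric space into a convex subset of a normed space extends continuously to the whole space, with values in that convex set (Dugundji, 1951).

### 3.1 Limits on Rescaling

With one issue, a tiny interval can be magnified until it fills almost the whole range, while the hierarchy keeps its shape. With two issues, such a magnification produces a long and nearly flat segment. The next lemma makes this precise. It is essential that $r$ does not depend on $u$.

**Lemma 1** *For every $v\in\mathcal U$ and $\varepsilon>0$ there is $r>0$ with the following property. Suppose that $u_n\to u$ in $\mathcal U$, that $g^n\in M^{m+1}$ converges pointwise to $g$, and that*

$$\|g_0^n\circ u_n-v\circ\hat g^n\|\le r\quad\text{for all }n. \tag{1}$$

*Then every jump of every component of $g$ is smaller than $\varepsilon$.*

**Proof:** Choose $0<\eta<\min(\varepsilon,1)$ such that $\|x-x'\|\le\eta$ implies $|v(x)-v(x')|\le\varepsilon/3$. The axis-parallel segments of length $\eta$ form a compact family. The oscillation of $v$ on such a segment is positive and varies continuously with the segment, so it has a minimum $\alpha>0$. Take $0<r<\min(\alpha/2,\varepsilon/3)$.

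First we show that the jumps of $g_1,\dots,g_m$ are smaller than $\eta$. Suppose that $g_j$, with $j\ge1$, has a jump of at least $\eta$ at $a$. Since $m\ge2$ and $u$ is responsive, $u$ takes an interval of values on the slice $\{x_j=a\}$. The map $g_0$ has only countably many jumps. We can therefore choose $x$ in the slice such that $g_0$ has no jump at $u(x)$.

Let $g_j(a-)<s<g_j(a+)$, and choose $a_n$ with $g_j^n(a_n)=s$. By (J), any limit point $a'$ of $(a_n)$ satisfies $g_j(a'-)\le s\le g_j(a'+)$, which forces $a'=a$. Thus $a_n\to a$. Let $x^n$ be $x$ with its $j$th coordinate replaced by $a_n$. Then $u_n(x^n)\to u(x)$, and (J) gives $g_0^n(u_n(x^n))\to g_0(u(x))$. Also $\hat g^n(x^n)\to z(s)$, where $z(s)$ is $\hat g(x)$ with its $j$th coordinate replaced by $s$. By (1),

$$|v(z(s))-g_0(u(x))|\le r.$$

This holds for all such $s$. Hence $v$ oscillates by at most $2r<\alpha$ on an axis-parallel segment of length $\eta$, a contradiction.

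Now we bound the jump of $g_0$ at a point $t\in I$. For $x\in\Omega$ put $B(x)=\prod_{j\ge1}[g_j(x_j-),g_j(x_j+)]$. The sides of this box are shorter than $\eta$, so $v$ oscillates on it by at most $\varepsilon/3$. It suffices to find one $x$ satisfying both

$$g_0(t+)\le\max_{B(x)}v+r \tag{2}$$

and

$$g_0(t-)\ge\min_{B(x)}v-r, \tag{3}$$

because the jump is then at most $\varepsilon/3+2r<\varepsilon$.

If $u(x')>t$, then (1) and (J) give $g_0(t+)\le g_0(u(x')-)\le v(\hat g(x'))+r$. As $x'\to x$, all limit points of $\hat g(x')$ lie in $B(x)$. So (2) holds on the closure of $\{u>t\}$. In the same way, (3) holds on the closure of $\{u<t\}$. The level set $\{u=t\}$ has empty interior, so these two closures cover $\Omega$. If $0<t<1$, both are non-empty, and they meet because $\Omega$ is connected.

If $t=0$, then (2) holds everywhere. Choose $x^n$ with $u_n(x^n)=0$, and let $x$ be a limit point of $(x^n)$. By (1) we have $v(\hat g^n(x^n))\le r$, and (J) gives $\min_{B(x)}v\le r$. This is (3). The case $t=1$ is symmetric. ¶

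**Lemma 2** *If $v\in\mathcal U$, $g^n\in\Gamma$ and $g^n\cdot v\to v$, then $g^n$ converges uniformly to the identity.*

**Proof:** By Helly's theorem and (J), it suffices to show that the limit $g$ of any pointwise convergent subsequence is the identity. Apply Lemma 1 to the tails of the subsequence, for every $\varepsilon$. It shows that $g$ has no jumps. Hence $g\in M^{m+1}$ and $g_0\circ v=v\circ\hat g$.

Every iterate of $g$ lies in $M^{m+1}$ and satisfies the same equation. The iterates converge pointwise, because each orbit of a non-decreasing map is monotone. By Lemma 1 again, their limit has no jumps.

Suppose that a component $f$ of $g$ is not the identity. Let $(a,b)$ be a maximal open interval without fixed points of $f$. Then $a$ and $b$ are fixed, and all orbits starting in $(a,b)$ converge to the same endpoint. The limit of the iterates has a jump at the other endpoint, a contradiction. ¶

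### 3.2 Invariant Scales

Fix $c\in\{0,\dots,m\}$, and let $\Gamma$ act on the separable metric space $Z=\mathcal U\times I$ by $g\cdot(u,s)=(g\cdot u,g_c(s))$. A point of $Z$ is a hierarchy with one mark, placed on its levels if $c=0$ and on issue $c$ otherwise. Write $N(z,r)$ for the open ball of radius $r$ around $z$.

**Lemma 3** *For every $z\in Z$ and $\varepsilon>0$ there is $r>0$ such that the closure of $\Gamma\cdot N(z,r)$ is contained in $\Gamma\cdot N(z,\varepsilon)$.*

**Proof:** Let $z=(v,t)$. Take $r<\varepsilon/2$ small enough for Lemma 1 with $v$ and $\varepsilon/2$. Suppose that $(u_n,s_n)\to(u,s)$ in $Z$ and that $g^n\cdot(u_n,s_n)\in N(z,r)$. Pass to a subsequence along which $g^n$ converges pointwise. All jumps of the limit are smaller than $\varepsilon/2$. By (J) and the compactness of $I$,

$$\limsup_n\|g_0^n\circ u-g_0^n\circ u_n\|\le\varepsilon/2,\qquad \limsup_n|g_c^n(s)-g_c^n(s_n)|\le\varepsilon/2.$$

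The first norm equals $\|g^n\cdot u-g^n\cdot u_n\|$. Therefore $g^n\cdot(u,s)\in N(z,\varepsilon)$ for large $n$. ¶

**Lemma 4** *There is a continuous map $\lambda:\mathcal U\to\Gamma$ such that $\lambda(g\cdot u)=\lambda(u)g^{-1}$ for all $g\in\Gamma$ and $u\in\mathcal U$.*

**Proof:** We construct each component $\lambda_c$ separately. The projection from $Z$ to the orbit space $Z/\Gamma$ is open, so $Z/\Gamma$ has a countable base. By Lemma 3, every neighbourhood of a point of $Z/\Gamma$ contains a closed neighbourhood of that point.

Let $v\in\mathcal U$ and $s<t$. Let $C$ be the closure of $\Gamma\cdot(\{v\}\times[0,s])$. This is a closed invariant set, and Lemma 2 shows that $(v,t)\notin C$. In $Z/\Gamma$, separate the image of $C$ from a disjoint closed neighbourhood of the orbit of $(v,t)$. We obtain a continuous invariant function $f:Z\to I$ with $f=0$ on $C$ and $f(v,t)=1$. Put

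$$f^*(u,a)=\max_{0\le b\le a}f(u,b).$$

This function is continuous and non-decreasing in $a$. It is invariant because each $g_c$ is an increasing bijection. Moreover, $f^*(v,s)=0$ and $f^*(v,t)=1$.

As $v$, $s$ and $t$ vary, the open sets $\{(u,a,b):f^*(u,a)<f^*(u,b)\}$ cover the separable metric space $\{(u,a,b):a<b\}$. Choose $f_1^*,f_2^*,\dots$ giving a countable subcover, and let $\Phi=\sum_n2^{-n}f_n^*$. Then $\Phi$ is continuous, invariant and strictly increasing in its second argument. Define

$$\lambda_c(u)(a)=\frac{\Phi(u,a)-\Phi(u,0)}{\Phi(u,1)-\Phi(u,0)}.$$

We have $\lambda_c(u)\in H$, and invariance gives $\lambda_c(g\cdot u)\circ g_c=\lambda_c(u)$. Since $\Phi$ is jointly continuous and $I$ is compact, $\lambda_c$ is continuous in the supremum norm. ¶

The functions $\lambda_1(u),\dots,\lambda_m(u)$ graduate the issues, and $\lambda_0(u)$ graduates the levels of demand. The hierarchy $\lambda(u)\cdot u$ is a normal form, since it is unchanged when $u$ is replaced by $g\cdot u$.

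### 3.3 Monotone Hierarchies

Let $\mathcal A\subseteq\mathcal U$ consist of the hierarchies that become strictly increasing in every issue after some issues are reflected. A responsive non-decreasing hierarchy is strictly increasing. Hence $\mathcal A$ is a union of $2^m$ disjoint closed subsets of $\mathcal U$. On $\mathcal A$ a scale can be built explicitly from indifference questions. We use midvalue splitting (Keeney & Raiffa, 1976), in the spirit of Sprumont (2000).

**Lemma 5** *There is a continuous map $\mu:\mathcal A\to H$ such that $\mu(k\circ u\circ h^{-1})=\mu(u)\circ k^{-1}$ for all $k\in H$ and all translations $h$, and such that $\mu(u)$ is the identity when $u$ is additive.*

**Proof:** After reflecting issues we may assume that $u$ is increasing. Fix distinct issues $j$ and $l$. Let $w(x,y)$ be the value of $u$ when issue $j$ is at $x$, issue $l$ is at $y$, and all other issues are at $0$. Define $a\in(0,1]$ by

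$$w(a,0)=\min\{w(1,0),w(0,1)\}.$$

For $0\le p<q\le a$, the *midvalue* of $[p,q]$ is the point $z\in[p,q]$ such that, for some $y\in I$,

$$w(p,y)=w(z,0)\quad\text{and}\quad w(z,y)=w(q,0). \tag{4}$$

Since $w(p,0)\le w(z,0)\le w(p,1)$, the first equation determines a continuous increasing function $y(z)$. The function $w(z,y(z))$ is strictly increasing. It is below $w(q,0)$ at $z=p$ and above it at $z=q$. So (4) has a unique solution, and $p<z<q$. By uniqueness and compactness, $a$ depends continuously on $u$, and the midvalue depends continuously on $(u,p,q)$.

Give $0$ and $a$ the labels $0$ and $1$. Split $[0,a]$ repeatedly at midvalues, labelling each midvalue by the mean of the labels of its endpoints. The labelled points are dense. Otherwise some nested sequence of the intervals would intersect in an interval $[p,q]$ with $p<q$. Their midvalues would converge to the midvalue of $[p,q]$, although none of them lies in $(p,q)$. The labelling therefore extends to an increasing homeomorphism $\varphi:[0,a]\to I$.

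Suppose that $w(a,0)=w(0,1)$, which is the case whenever $a<1$. For $x\in[a,1]$ define $\psi(x)\in[0,x)$ by $w(\psi(x),1)=w(x,0)$. Then $\psi$ is continuous and strictly increasing, $\psi(a)=0$, and $x-\psi(x)$ has a positive minimum. Consequently the recursion

$$\varphi(x)=1+\varphi(\psi(x))\qquad(x\ge a) \tag{5}$$

extends $\varphi$, in finitely many steps, to a continuous strictly increasing function on $I$.

We check that $\varphi$ depends continuously on $u$. Let $u_n\to u$ and $x_n\to x$, and mark the objects belonging to $u_n$ by a subscript. Each labelled point converges. By monotonicity, $\varphi_n(x_n)\to\varphi(x)$ along the terms with $x_n\le a_n$. If $\varphi(x)<1$, these are all but finitely many terms. If infinitely many terms have $x_n>a_n$, then $x\ge a$ and $w(a,0)=w(0,1)$, and along these terms $\psi_n(x_n)\to\psi(x)$. Equation (5) and induction on the integer part of $\varphi(x)$ give $\varphi_n(x_n)\to\varphi(x)$. Thus $\varphi_n\to\varphi$ uniformly.

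Let $\sigma_j\in H$ be the average of $\varphi/\varphi(1)$ over all $l\ne j$. Define $\mu(u)$ as the inverse of the map

$$s\mapsto u\big(\sigma_1^{-1}(s),\dots,\sigma_m^{-1}(s)\big). \tag{6}$$

Then $\mu$ is continuous. The construction uses only the order on each issue and comparisons between outcomes, and it treats the issues alike. This gives the transformation rule.

An additive hierarchy is a translate of one of the form $\sum_jc_jx_j$, with $c_j>0$ and $\sum_jc_j=1$. For the latter, midvalues are arithmetic means and $\psi(x)=x-a$. Hence $\varphi(x)=x/a$, each $\sigma_j$ is the identity, and so is $\mu(u)$. ¶

In words, a player first graduates each issue by her own trade-offs. An outcome is then worth $s$ to her if she is indifferent between it and obtaining the fraction $s$ of every issue.

### 3.4 Proof of Theorem 1

If $m=1$, take $u(x)=x$ and $k=h\in H$. Then (U2) gives $U_u=U_u\circ h^{-1}$ for every $h\in H$, which contradicts (U1).

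Let $m\ge2$. The set $H$ is convex and $\mathcal A$ is closed. By Dugundji's theorem, $\mu$ extends to a continuous map $\bar\mu:\mathcal U\to H$. Put

$$\kappa(u)=\bar\mu\big(\lambda(u)\cdot u\big)\circ\lambda_0(u).$$

This map is continuous, and Lemma 4 gives $\kappa(g\cdot u)=\kappa(u)\circ g_0^{-1}$. For $u\in\mathcal A$, Lemma 5 gives $\kappa(u)=\mu(u)$. Let $\Sigma$ be the finite group of symmetries of the cube, and define

$$U_u=\frac1{|\Sigma|}\sum_{\zeta\in\Sigma}\kappa(u\circ\zeta)\circ u.$$

An average of elements of $H$ lies in $H$, so (U1) holds. Continuity of $\kappa$ gives (U3). If $h$ is a rescaling, so is $\zeta^{-1}\circ h\circ\zeta$, and hence $\kappa(k\circ u\circ h^{-1}\circ\zeta)=\kappa(u\circ\zeta)\circ k^{-1}$. This proves (U2) for rescalings. For $h\in\Sigma$ it follows by reindexing the sum, so it holds for all translations. Finally, $U_u=\mu(u)\circ u$ on $\mathcal A$, and this equals $u$ when $u$ is additive. ¶

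## 4. Bargaining Solution

In this section $m\ge2$, and $U$ is the intrinsic utility just constructed.

### 4.1 The Solution

The *gain* of player $i$ at an outcome $x$ is

$$\gamma_i(x)=\max\{0,\;U_{u_i}(x)-U_{u_i}(d_i)\}.$$

It depends only on her own preorder and disagreement outcome.

**Definition 4** *For a bargaining game $G$, let*

$$F(G)=\mathop{\rm argmax}_{x\in K}\ \gamma_1(x)\gamma_2(x),\qquad E(G)=\mathop{\rm argmax}_{x\in K}\ \min\{\gamma_1(x),\gamma_2(x)\}, \tag{7}$$

*and let $\pi(G)$ be the value of the second maximum.*

The first formula is Nash's, in the set-valued form that Kaneko (1980) uses for non-convex problems. The second follows Kalai (1977) and corresponds to the core of Zhang and Zhang. It determines a single pair of retained demand sets: player $i$ keeps her demands up to the intrinsic level $U_{u_i}(d_i)+\pi(G)$.

**Example 2** *Two cakes are divided, and $x_j$ is A's share of cake $j$. Player A ranks divisions by $\sqrt{x_1}+\sqrt{x_2}$ and player B by $2-x_1-x_2$. Each equates disagreement with receiving nothing. The intrinsic utilities are one half of these expressions, whichever representations the players report. Then $F$ gives A one third of each cake, and $E$ gives her $(3-\sqrt5)/2\approx0.382$ of each. With one cake, an ordinal transformation would erase the square root. With two, it can be read from A's ranking.*

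### 4.2 Game-theoretic Properties

We write $G_n\to G$ if the hierarchies converge uniformly, the disagreement outcomes converge, and the feasible sets converge in the Hausdorff metric.

**Theorem 2** *On games with responsive hierarchies, an invariant and strictly individually rational solution exists if and only if $m\ge2$. For $m\ge2$, both $F$ and $E$ are such solutions, and they have the following properties.*

1. *Exchanging the players does not change the selected set. (Symmetry)*
2. *If $K$ shrinks to a closed set $K'$ that meets the selected set, the new selected set is the intersection of the old one with $K'$. (Contraction Independence)*
3. *If $G_n\to G$, every limit point of outcomes selected in $G_n$ is selected in $G$. (Upper Hemicontinuity)*
4. *The outcomes in $F(G)$ are Pareto optimal, and those in $E(G)$ are weakly Pareto optimal. (Efficiency)*

*Moreover, $\pi(G)$ is continuous in $G$ and non-decreasing in $K$.*

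**Proof:** Observation 1 settles $m=1$. Let $m\ge2$. Both objectives in (7) are continuous and have a positive maximum on $K$. So the selected sets are non-empty, closed and strictly individually rational. Invariance follows from (U2).

The objectives are symmetric and do not depend on $K$. This gives items 1 and 2 and the monotonicity of $\pi$. At a point with positive gains, a Pareto improvement raises the product, and a strict improvement for both players raises the minimum. This gives item 4.

Let $G_n\to G$, and let $W_n$ and $W$ be the corresponding objectives. By (U3), $W_n\to W$ uniformly. Suppose that selected outcomes $x_n$ converge to $x$ along a subsequence. Then $x\in K$. For $y\in K$ choose $y_n\in K_n$ with $y_n\to y$. From $W_n(x_n)\ge W_n(y_n)$ we obtain $W(x)\ge W(y)$. This proves item 3 and, by compactness, the continuity of $\pi$. ¶

Thus $F$ satisfies set-valued forms of all four of Nash's axioms, with affine invariance strengthened to ordinal and language invariance.

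The solutions use preferences over outcomes outside $K$. Some such dependence is unavoidable. Let $K$ be the diagonal of $\Omega$, with its endpoints as disagreement outcomes, and let the players have opposite monotone preferences. Squaring every issue preserves $K$ and the preferences on it. The argument of Observation 1 then applies to any invariant solution that looks only at these data.

### 4.3 Fixed-Point Property

The fixed-point condition of Zhang, Foo, Meyer and Kwok (2004) says that the agreement consists of what both players accept after each has revised by the other's retained demands. In terms of models, revising player $i$'s hierarchy by a non-empty closed set $A$ gives the set $\mathrm{best}_i(A)$ of maximizers of $u_i$ in $A$ (Grove, 1988). Pooling two theories intersects their model sets, and intersecting two theories unites them. For retained demands with model sets $A_1$ and $A_2$, Equation (5) of Zhang and Zhang (2008) therefore becomes

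$$A_1\cap A_2=\mathrm{best}_1(A_2)\cup\mathrm{best}_2(A_1). \tag{8}$$

**Observation 2** *For every $x^*\in F(G)$, the sets $A_i=\{x\in K:u_i(x)\ge u_i(x^*)\}$ satisfy (8).*

**Proof:** We have $x^*\in A_2$. By Pareto optimality, no point of $A_2$ is better than $x^*$ for player 1. Hence $\mathrm{best}_1(A_2)=A_1\cap A_2$. The same argument applies to player 2. ¶

## 5. Bargaining in Finite Languages

Consider a finite language with atoms $p_{j,1},\dots,p_{j,N_j}$ for issue $j$, subject to $p_{j,s+1}\to p_{j,s}$. Its admissible truth assignments correspond to the points $s$ of the grid $\prod_j\{0,\dots,N_j\}$. A prioritized demand set ranks each assignment by the number of top blocks of demands that it satisfies. When the ranks that occur are renumbered consecutively, we obtain a *table*: a function $\rho$ from the grid onto $\{0,\dots,R\}$. A table does not record which quantities the atoms refer to.

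**Definition 5** *A table $\rho$ describes $u\in\mathcal U$ within $\delta$, with thresholds $0=a_{j,0}<\dots<a_{j,N_j}=1$, if there are levels $0=b_0<\dots<b_R=1$ such that consecutive thresholds and consecutive levels differ by at most $\delta$, and*

$$|b_{\rho(s)}-u(a_s)|\le\delta\quad\text{for all }s,$$

*where $a_s=(a_{1,s_1},\dots,a_{m,s_m})$.*

The spacing of thresholds and levels is otherwise arbitrary, and small errors of ranking are allowed. A *numbering rule* assigns numbers $\nu_\rho(0)<\dots<\nu_\rho(R)$ to every table. Counting levels is one such rule.

**Theorem 3** *For $m\ge2$ there is a numbering rule with the following property. For every $u\in\mathcal U$ and $\varepsilon>0$ there is $\delta>0$ such that, whenever $\rho$ describes $u$ within $\delta$,*

$$|\nu_\rho(\rho(s))-U_u(a_s)|\le\varepsilon\quad\text{for all }s.$$

*For $m=1$ no numbering rule has this property, whatever utility representations are put in place of the $U_u$.*

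**Proof:** Let $m=1$ and $u(x)=x$, and let $N$ be even. The table $\rho(s)=s$ on $\{0,\dots,N\}$ describes $u$ within $2/N$, both with $a_s=s/N$ and with $a_s=(s/N)^2$. Taking $s=N/2$ and letting $N$ grow would give $U_u(1/2)=U_u(1/4)$, which is impossible.

Let $m\ge2$. Extend $U$ to all responsive real functions by first normalizing their range affinely. Condition (U3) remains valid, and (U2) holds for every increasing homeomorphism $k$ of the real line.

Given $\rho$, place the value $\rho(s)$ at the point $\bar s=(s_1/N_1,\dots,s_m/N_m)$. Interpolate multilinearly on each cell and add $\frac1m\sum_jx_j(1-x_j)$. Call the result $v$. It is strictly concave along axis-parallel segments within a cell, so it is responsive. Define

$$\nu_\rho(i)=\min\{U_v(\bar s):\rho(s)=i\}.$$

The added term lies in $[0,1/4]$, so these numbers increase strictly with $i$.

Suppose that $\rho$ describes $u$ within $\delta$. Choose a rescaling $h$ with $h(\bar s)=a_s$ for all $s$. Choose an increasing homeomorphism $k$ of the line with $k(i)=b_i$ for $0\le i\le R$ and $k(R+1)=1+\delta$. Let $w=k\circ v\circ h^{-1}$.

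On a cell whose corners have least rank $i$ and greatest rank $i'$, we have $i\le v\le i'+1$. On the image of this cell, therefore, $b_i\le w\le b_{i'}+\delta$. If $\omega$ is the modulus of continuity of $u$, it follows that

$$\|w-u\|\le2\delta+\omega(\delta).$$

By (U3), $\|U_w-U_u\|\le\varepsilon/2$ once $\delta$ is small. By (U2), $U_v(\bar s)=U_w(a_s)$. Finally, $\rho(s)=\rho(s')$ implies $|u(a_s)-u(a_{s'})|\le2\delta$. Since $U_u$ is a continuous transform of $u$, this gives $|U_u(a_s)-U_u(a_{s'})|\le\varepsilon/2$ for small $\delta$. The two estimates prove the claim. ¶

A finite game consists of two tables on one grid, a non-empty set of feasible assignments and two disagreement assignments. We solve it by (7), using $\nu_{\rho_i}\circ\rho_i$ as the utility of player $i$.

**Corollary 1** *Let $m\ge2$ and let $G$ be a bargaining game. Consider finite games whose two tables describe $u_1$ and $u_2$, with common thresholds, within $\delta_n\to0$. Suppose that their feasible sets and disagreement assignments, read as outcomes, converge to those of $G$. Then every limit point of their selected outcomes lies in $F(G)$ under the product objective, and in $E(G)$ under the minimum objective.*

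**Proof:** By Theorem 3, the finite objectives differ from that of $G$ by an amount that tends to zero uniformly over the grid. The proof of item 3 of Theorem 2 now applies. ¶

In Example 2, for instance, every such sequence of discretizations leads to one third of each cake under the product objective. The rule is never told what the thresholds are.

## 6. Conflicts among Demands

So far the three-way conflicts have come from the players' trade-offs between issues. We now show that conflicts between the two players' demands can do the same work.

Let $V$ be a finite set of demands, each belonging to one of two players. Demand $j$ can be granted to a degree $x_j\in I$. A *conflict pattern* is a family $\mathcal E$ of subsets that covers $V$, in which no member contains another and every member contains demands of both players. Its components are those of the hypergraph $(V,\mathcal E)$.

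**Definition 6** *A problem with pattern $\mathcal E$ is a set*

$$K=\{x\in I^V:f_e(x_e)\le0\text{ for all }e\in\mathcal E\},$$

*where each $f_e:I^e\to\mathbb R$ is continuous, is strictly increasing in every coordinate, and vanishes at the points with one coordinate $0$ and all others $1$.*

Thus $\mathcal E$ lists the minimal sets of demands that cannot all be granted in full. Abandoning one member of a conflict is just enough to resolve it. Setting the coordinates outside $e$ to zero recovers $\{f_e\le0\}$ from $K$, and its maximal points form the *frontier* $\{f_e=0\}$. The frontiers are therefore determined by $K$.

A solution on $\mathcal E$ selects one point of each problem. It is *invariant* if it commutes with rescalings of the demands, and it is a *compromise* if every selected degree is positive.

**Theorem 4** *A conflict pattern admits an invariant compromise if and only if each of its components contains a conflict among at least three demands. In that case the solution can be chosen to select a maximal point of $K$, to commute with renaming the demands, and to be continuous under uniform convergence of the $f_e$.*

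**Proof:** Suppose that all conflicts in some component are pairs. Take $f_e=\sum_{j\in e}x_j-(|e|-1)$ for every $e$. Within that component, rescale the demands of player 1 by $t^2$ and those of player 2 by $1-(1-t)^2$. This preserves $K$, so an invariant solution grants each of these demands to degree $0$ or $1$. Two conflicting demands cannot both have degree $1$. Hence the solution is not a compromise.

For the converse, we first construct a scale $\sigma_j\in H$ for each demand. Let $j,l,l'$ be distinct members of a conflict $e$. Fix the other members of $e$ at $1$, and let $f$ be $-f_e$ written as a function of the concessions $(1-x_j,1-x_l,1-x_{l'})$. Then $f$ is strictly increasing and vanishes at the three unit vectors. The equations

$$f(t,\alpha(t),0)=0=f(t,0,\beta(t))$$

define decreasing homeomorphisms $\alpha$ and $\beta$ of $I$. The function $f(0,\alpha(t),\beta(t))$ is strictly decreasing, positive at $0$ and negative at $1$. Let $t^*$ be its zero. This is the first step of the Shapley–Shubik construction.

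Define $u:I^2\to I$ by

$$f\big(u(p,q),\,p\,\alpha(t^*),\,q\,\beta(t^*)\big)=0.$$

The left side is non-positive when its first argument is $0$ and non-negative when that argument is $1$, so $u$ is well defined. It is continuous and strictly decreasing in both variables, with $u(0,0)=1$ and $u(1,1)=0$. By Theorem 1 for two issues, $U_u=k\circ u$ for a unique $k\in H$. Let $\sigma_j$ be the average of the maps $t\mapsto1-k(1-t)$ over all choices of $(e,l,l')$.

Every remaining demand $j$ is joined to one of these demands by a chain of two-element conflicts. We proceed by induction on the length of a shortest such chain. The frontier of a conflict $\{j,l\}$ is the graph of a decreasing homeomorphism $x_l=\tau_{jl}(x_j)$. Let $\sigma_j$ be the average of $1-\sigma_l\circ\tau_{jl}$ over the neighbours $l$ with shorter chains.

The scales depend only on the frontiers. By (U2), rescaling the demands by $(h_j)$ replaces $\sigma_j$ by $\sigma_j\circ h_j^{-1}$. By (U3), and because each defining equation has a unique solution in a compact interval, the scales depend continuously on the $f_e$.

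We now apply max-min fair filling (Bertsekas & Gallager, 1992). Start at $x=0$ and raise all the numbers $\sigma_j(x_j)$ at the same speed. Freeze a demand when it reaches $1$ or when a conflict containing it reaches its frontier. The final point lies in $K$ and satisfies the following condition.

**(B)** *For every $j$, either $x_j=1$, or there is $e\ni j$ such that $f_e(x_e)=0$ and $\sigma_j(x_j)\ge\sigma_l(x_l)$ for all $l\in e$.*

By (B), the point is maximal. All its coordinates are positive, because $x_j=0$ would give $x_e=0$ for the conflict in (B), whereas $f_e(0)<0$. The procedure commutes with rescaling and renaming.

Only one point of $K$ satisfies (B). Suppose that $x\ne x'$ both do. Among the coordinates where they differ, choose $j$ minimizing $\min\{\sigma_j(x_j),\sigma_j(x'_j)\}$, and assume that $x_j<x'_j$. Take the conflict $e$ given by (B) for $x$ and $j$. If $x'_l<x_l$ for some $l\in e$, then $\sigma_l(x'_l)<\sigma_j(x_j)$, contrary to the choice of $j$. So $x'_e\ge x_e$, with strict inequality at $j$, and $f_e(x'_e)>0$. This contradicts $x'\in K$.

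Finally, feasibility and (B) are preserved under limits of the points, the $f_e$ and the scales. Uniqueness and compactness therefore give continuity. ¶

A single conflict of size two is Shapley's problem. The construction does not use the ownership of demands, and a single conflict of size $n\ge3$ is, after reflection, a strictly decreasing $n$-person Pareto surface. In this model, what makes an ordinal compromise possible is a conflict among three demands, and two players are enough to create one.

## 7. Related Work

One line of research stays within Nash's model and increases the number of players. Besides the Shapley–Shubik rule and its extensions (Shubik, 1982; Safra & Samet, 2004; Samet & Safra, 2005), it includes the result of Kıbrıs (2012) that no ordinal rule in that model satisfies Nash's other three axioms. Theorem 2 is consistent with this result because our games contain more than a set of utility pairs. The closest technical predecessor is Sprumont (2000), who selects representatives for the ordinal equivalence classes of three-person Pareto surfaces. Section 3.3 adapts that idea and classical measurement procedures, and formula (6) is a form of egalitarian equivalence (Pazner & Schmeidler, 1978).

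A second line keeps two players and uses the outcomes themselves. Sákovics (2004) and Nicolò and Perea (2005) obtain two-person solutions from ordinal preferences over physical outcomes, so this general way around Shapley's result is not new. Kıbrıs and Sertel (2007) characterize ordinal rules on finite sets and show that no finite-valued rule is neutral once countably infinite sets are admitted. Zhang and Zhang (2008) and Zhang (2010) count levels of demands. Echenique and Núñez (2026) implement a compromise defined by a given measure on outcomes. They show that varying the measure can select any Pareto optimal outcome at which neither player is satiated. In Lemma 4, by contrast, the graduation of the issues is derived from the preference. We know of no earlier two-person solution that combines the invariance and continuity of Theorem 2 on a generic class of continuous preferences.

Invariance under non-linear rescaling of goods was studied for cost sharing by Sprumont (1998). Measurement theory provides uniqueness theorems for additive structures (Debreu, 1960) and for non-additive structures with monotonicity assumptions (Luce, Krantz, Suppes, & Tversky, 1990). Utility representations that vary continuously with the preference are also known (Mas-Colell, 1977), without the requirement (U2). Section 3.2 follows the general strategy of the theory of proper group actions (Palais, 1961). That theory concerns locally compact groups, which $\Gamma$ is not, and Lemmas 1–3 supply the control that is needed.

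Minimal inconsistent sets of size at least three are also what make issue-by-issue majority voting inconsistent (Nehring & Puppe, 2007). In Theorem 4 the same feature is what permits a solution.

## 8. Conclusion

We have shown that the thesis of logic-based bargaining holds for responsive preferences over two or more bounded continuous issues, and fails for a single issue. In the first case, order and logic support a continuous utility scale, a bilateral solution with Nash's properties and the fixed-point property, and a finite rule whose limiting outcomes belong to that solution under every discretization. For graded demands with strict trade-offs, the dividing line is a minimal conflict among at least three demands in each component.

Two questions remain open. First, (U1)–(U3) do not determine the intrinsic utility uniquely, and we have not given axioms that single out one solution. Second, the scale is explicit for monotone hierarchies, but its extension to all responsive hierarchies rests on separation and extension theorems. In particular, Theorem 3 asserts that a numbering rule exists and gives no algorithm or rate of convergence for it.
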